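\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,a4wide,enumitem,hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\tu}{\mathrm{u}}
\newcommand{\tU}{\mathrm{U}}
\newcommand{\tL}{\mathrm{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\title{An Elementary Proof of the Gaussian Comparison Theorem\\ for Training Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panahi showed that a perturbed first-order training algorithm on Gaussian mixture data has, in every dimension, the same distribution as a surrogate system that contains no random data matrix. We give a short, self-contained proof of this theorem. Rounding the iterates to a grid shows that the law of a sequential procedure is determined by the laws of its update map at individual deterministic trajectories. The theorem then reduces to the equality of two variances, whose difference is the inner product of a strictly lower triangular matrix with an upper triangular one. The proof takes no derivatives, and it applies to all continuous update rules.
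\end{abstract}

\section{Introduction}
A training algorithm reuses its data, so each iterate depends on the random matrix that is applied to it next. This dependence is the main obstacle to describing the distribution of a training trajectory. For Gaussian mixture data, Panahi \cite[Theorem 1]{panahi} found an exact description in finite dimensions. After an explicit perturbation, the trajectory has the law of an alternative dynamics, whose form is already that of the dynamic mean field (DMF) equations.

The proof in \cite{panahi} regards the two trajectories as zeros of Gaussian processes and interpolates between these processes. It uses Stein's identity and a Gordon-type lemma on a Banach space, two Fr\'echet derivatives of the map that sends a function to its zero, and the structure of the inverse Jacobian along the interpolation. Two families of moment identities must then be checked. One concerns the covariances of the processes, and the other concerns their correlations with their own derivatives.

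In this paper, we show that the covariances suffice, and that the other steps can all be dropped. Our contributions are as follows:
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt]
\item We replace the comparison machinery by a rounding argument of a few lines (Lemma \ref{lem:causal}). On a grid, a sequential procedure outputs $x$ exactly when $x$ solves its equations. This event involves the equations only at the deterministic point $x$, where there is no dependence between iterates and data.
\item We prove that the two processes agree in law at each deterministic point by a single factorization (Lemma \ref{lem:match}), with no case distinction between time indices.
\item We deduce the full theorem (Theorem \ref{thm:main}), for all mixtures, all block sizes, and all values of the perturbation parameters. Singular covariances are allowed, and the update rules need only be continuous instead of differentiable.
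\end{enumerate}
We use two standard facts from probability: pointwise convergence implies convergence in law, and the law of a centered Gaussian vector is determined by the variances of its linear functionals.

\section{Problem formulation}\label{sec:problem}
The model in this section and the processes in the next are those of \cite{panahi}.

\subsection{Data Model}
Each of the samples $x_1,\dots,x_m\in\bbR^n$ has a latent variable $\zeta_i$ in a finite set $\calZ$, which determines its label. Given the latent variables, the samples are independent, with $x_i\sim\mathcal N(\hat x(\zeta_i),R(\zeta_i))$. We fix the latent variables, and hence the labels, throughout. If they are random, our conclusion holds conditionally on them and can be averaged.

Let $X$, $\hat X$ and $\tilde X=X-\hat X$ be the $n\times m$ matrices with columns $x_i$, $\hat x(\zeta_i)$ and $x_i-\hat x(\zeta_i)$. For a matrix $M$ with $m$ rows, $M_\zeta$ consists of the rows with $\zeta_i=\zeta$. Conversely, $[M_\zeta]_{\zeta_i=\zeta}$ is the matrix assembled from such pieces.

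\subsection{Training Algorithms}
At step $l=1,\dots,L$, the algorithm forms queries $\theta(l)\in\bbR^{n\times J}$ and $\omega(l)\in\bbR^{m\times J}$, and receives the responses
\[
p(l)=X^\top\theta(l),\qquad q(l)=\tfrac1m X\omega(l).
\]
The responses arrive in the order
\begin{equation}\label{eq:order}
p(1),\ q(1),\ p(2),\ q(2),\ \dots,\ p(L),\ q(L).
\end{equation}
The query $\theta(l)$ is a continuous function of the responses preceding $p(l)$, and $\omega(l)$ is a continuous function of those preceding $q(l)$. These functions may depend on the labels.

Let $\Theta,\Omega,Q,P$ have block columns $\theta(l),\omega(l),q(l),p(l)$, and let $\calB$ be the space of all pairs $\xi=(Q,P)\in\bbR^{n\times LJ}\times\bbR^{m\times LJ}$. Then $\Theta$ and $\Omega$ are deterministic functions on $\calB$, and the trajectory solves $\phi(\xi)+\rho_0(\xi)=0$, where
\begin{equation}\label{eq:phi}
\phi(\xi)=\begin{bmatrix}\frac1m\tilde X\Omega\\[2pt] \tilde X^\top\Theta\end{bmatrix},
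\qquad
\rho_0(\xi)=\begin{bmatrix}\frac1m\hat X\Omega\\[2pt] \hat X^\top\Theta\end{bmatrix}-\xi .
\end{equation}

\section{Main Result}\label{sec:main}
Matrices of size $LJ\times LJ$ are divided into $J\times J$ blocks, and ``triangular'' always refers to these blocks. We write $M_\tu$, $M_\tU$ and $M_\tL$ for the upper, strictly upper and strictly lower triangular parts of $M$. Thus
\begin{equation}\label{eq:parts}
M=M_\tu+M_\tL,\qquad (M^\top)_\tU=(M_\tL)^\top .
\end{equation}
A random matrix is \emph{standard} if its entries are independent $\mathcal N(0,1)$ variables. The standard matrices in this section are independent of one another and of the data.

\subsection{Alternative Process}
Fix $\sigma>0$ and $z\in\bbR$. For each $\zeta$, take upper triangular factors $A_\theta(\zeta),A_\omega(\zeta)$, depending on $\xi$, such that
\begin{equation}\label{eq:chol}
A_\theta(\zeta)^\top A_\theta(\zeta)=\Theta^\top R(\zeta)\Theta+\sigma^2I,
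\qquad
A_\omega(\zeta)^\top A_\omega(\zeta)=\tfrac1m\Omega_\zeta^\top\Omega_\zeta+\sigma^2I .
\end{equation}
They are invertible because $\sigma>0$. For the dynamics to be sequential, as it is in \cite{panahi}, the factors are computed along with the queries. Precisely, block column $l$ of $A_\theta(\zeta)$ is a continuous function of the responses preceding $p(l)$, and block column $l$ of $A_\omega(\zeta)$ is a continuous function of those preceding $q(l)$. Any such choice is allowed. One example is the block Cholesky factorization with symmetric positive definite diagonal blocks.

Let $G_\zeta,H_\zeta$ be standard matrices of the sizes of $\Theta,\Omega_\zeta$, and let $W_\zeta,\Gamma_\zeta$ be standard $LJ\times LJ$ matrices. The alternative process is
\begin{equation}\label{eq:psi}
\psi(\xi)=\begin{bmatrix}
\sum\limits_{\zeta}\left\{R^{1/2}(\zeta)\frac{G_\zeta}{\sqrt m}A_\omega(\zeta)
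+R(\zeta)\Theta A_\theta^{-1}(\zeta)
\left(\frac{H_\zeta^\top\Omega_\zeta}{m}
+\frac{\sigma W_\zeta+z\Gamma_\zeta A_\omega(\zeta)}{\sqrt m}\right)_\tu\right\}\\[12pt]
\left[H_\zeta A_\theta(\zeta)+\Omega_\zeta A_\omega^{-1}(\zeta)
\left(\frac{G_\zeta^\top R^{1/2}(\zeta)\Theta+\sigma W_\zeta^\top
+z\Gamma_\zeta^\top A_\theta(\zeta)}{\sqrt m}\right)_\tU\right]_{\zeta_i=\zeta}
\end{bmatrix}.
\end{equation}

\subsection{Main Theorem}
With standard matrices $U_\zeta$ and $V$ of the sizes of $\Theta$ and $\Omega$, the perturbed original process is
\begin{equation}\label{eq:phiprime}
\phi'(\xi)=\phi(\xi)
+\sigma\begin{bmatrix}\frac1{\sqrt m}\sum_\zeta R^{1/2}(\zeta)U_\zeta\\[4pt] V\end{bmatrix}
+\sqrt{\frac{1+z^2}{m}}
\begin{bmatrix}
\sum_\zeta R(\zeta)\Theta A_\theta^{-1}(\zeta)\big(\Gamma_\zeta A_\omega(\zeta)\big)_\tu\\[4pt]
\big[\Omega_\zeta A_\omega^{-1}(\zeta)\big(\Gamma_\zeta^\top A_\theta(\zeta)\big)_\tU\big]_{\zeta_i=\zeta}
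\end{bmatrix}.
\end{equation}

\begin{theorem}[Panahi \cite{panahi}]\label{thm:main}
Let $\sigma>0$ and $z\in\bbR$. The equations $\phi'(\xi)+\rho_0(\xi)=0$ and $\psi(\xi)+\rho_0(\xi)=0$ have unique solutions $\xi'_\phi$ and $\xi_\psi$, and these have the same law. Consequently, $\bbE[h(\xi'_\phi)]=\bbE[h(\xi_\psi)]$ for every measurable $h:\calB\to\bbR$ for which either side is defined.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We first prove a comparison lemma for random recursions, which need not be Gaussian. We then check its hypotheses for $\phi'$ and $\psi$.

\subsection{Comparison Lemma for Causal Maps}
\begin{defi}
A map $\Phi:\bbR^N\to\bbR^N$ is \emph{causal} if each coordinate $\Phi_k(x)$ depends only on $x_1,\dots,x_{k-1}$.
\end{defi}
A causal map has exactly one fixed point, given by the recursion $x_k=\Phi_k(x_1,\dots,x_{k-1})$.

\begin{lemma}\label{lem:causal}
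Let $\Phi,\Psi:\bbR^N\to\bbR^N$ be random maps whose realizations are causal and continuous. Suppose that $\Phi(x)$ and $\Psi(x)$ have the same law for each deterministic $x\in\bbR^N$. Then the fixed points of $\Phi$ and $\Psi$ have the same law.
\end{lemma}
\begin{proof}
For $\epsilon>0$, let $r_\epsilon$ round each coordinate down to a multiple of $\epsilon$. The map $r_\epsilon\circ\Phi$ is causal, so it has a unique fixed point $x^\epsilon$, which lies in the countable set $\epsilon\mathbb Z^N$. By uniqueness, we have the equality of events
\begin{equation}\label{eq:event}
\{x^\epsilon=x\}=\{r_\epsilon(\Phi(x))=x\}\qquad\text{for each }x\in\epsilon\mathbb Z^N .
\end{equation}
The probability of the right side depends only on the law of $\Phi(x)$. Hence $x^\epsilon$ has the same law as the fixed point $y^\epsilon$ of $r_\epsilon\circ\Psi$.

Now let $\epsilon\to0$. Since $|x^\epsilon_k-\Phi_k(x_1^\epsilon,\dots,x_{k-1}^\epsilon)|<\epsilon$, continuity and induction on $k$ show that, in every realization, $x^\epsilon$ converges to the fixed point of $\Phi$. Likewise, $y^\epsilon$ converges to the fixed point of $\Psi$. The two limits are therefore random vectors with the same law.
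\end{proof}

\subsection{Matching at a Deterministic Point}
\begin{lemma}\label{lem:match}
For each deterministic $\xi\in\calB$, the matrices $\phi'(\xi)$ and $\psi(\xi)$ have the same law.
\end{lemma}
\begin{proof}
\emph{Reduction to one component.} We may represent the columns of $\tilde X$ with $\zeta_i=\zeta$ as $R^{1/2}(\zeta)Z_\zeta$, with independent standard matrices $Z_\zeta$. For a given $\zeta$, put
\[
S=R^{1/2}(\zeta)\Theta,\qquad T=\Omega_\zeta/\sqrt m,\qquad
A=A_\theta(\zeta),\qquad B=A_\omega(\zeta),\qquad c=\sqrt{1+z^2}.
\]
These quantities are deterministic. Dropping the index $\zeta$ from the standard matrices, including $V_\zeta$, define
\begin{equation}\label{eq:pairs}
\begin{aligned}
Q_\phi&=ZT+\sigma U+c\,SA^{-1}(\Gamma B)_\tu, &
Q_\psi&=GB+SA^{-1}(H^\top T+\sigma W+z\Gamma B)_\tu,\\
P_\phi&=Z^\top S+\sigma V+c\,TB^{-1}(\Gamma^\top A)_\tU, &
P_\psi&=HA+TB^{-1}(G^\top S+\sigma W^\top+z\Gamma^\top A)_\tU .
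\end{aligned}
\end{equation}
The upper part of $\phi'(\xi)$ is the sum over $\zeta$ of $R^{1/2}(\zeta)Q_\phi/\sqrt m$, and its lower part is assembled from the matrices $P_\phi$. The same operations produce $\psi(\xi)$ from $Q_\psi,P_\psi$. Different components are independent, so it suffices to show that the centered Gaussian pairs $(Q_\phi,P_\phi)$ and $(Q_\psi,P_\psi)$ have the same law.

Write $\ip{M}{M'}=\operatorname{Tr}(M^\top M')$ and $\|M\|^2=\ip MM$. For arbitrary matrices $E,F$ of the sizes of $S,T$, we must show that
\[
Y_\phi=\ip{E}{Q_\phi}+\ip{F}{P_\phi}
\quad\text{and}\quad
Y_\psi=\ip{E}{Q_\psi}+\ip{F}{P_\psi}
\]
have equal variances.

\smallskip
\emph{The two variances.} Define $LJ\times LJ$ matrices $e,f,a,b$ by
\begin{equation}\label{eq:ef}
S^\top E=A^\top e,\qquad F^\top T=fB,\qquad a=e_\tu,\qquad b=f_\tL .
\end{equation}
By \eqref{eq:parts} and \eqref{eq:ef}, we have $\ip{E}{SA^{-1}M_\tu}=\ip aM$ and $\ip{F}{TB^{-1}(M^\top)_\tU}=\ip bM$ for every $M$. Collecting the coefficient of each standard matrix in \eqref{eq:pairs} gives
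\begin{align*}
Y_\phi&=\ip{ET^\top+SF^\top}{Z}+\sigma\ip EU+\sigma\ip FV+c\ip{aB^\top+Ab}{\Gamma},\\
Y_\psi&=\ip{EB^\top+Sb}{G}+\ip{FA^\top+Ta^\top}{H}+\sigma\ip{a+b}{W}+z\ip{aB^\top+Ab}{\Gamma}.
\end{align*}
Each variance is the sum of the squared norms of the four coefficients. We expand the squares, using $c^2=1+z^2$, $\ip ab=0$, and \eqref{eq:chol} in the form
\begin{align*}
\|SM\|^2+\sigma^2\|M\|^2&=\|AM\|^2 &&\text{for } M=F^\top\text{ and }M=b,\\
\|TM\|^2+\sigma^2\|M\|^2&=\|BM\|^2 &&\text{for } M=E^\top\text{ and }M=a^\top.
\end{align*}
With $C=\|EB^\top\|^2+\|FA^\top\|^2+\|aB^\top\|^2+\|Ab\|^2+z^2\|aB^\top+Ab\|^2$, the result is
\begin{alignat*}{2}
\tfrac12(\Var Y_\phi-C)&=\ip{ET^\top}{SF^\top}+\ip{aB^\top}{Ab}
&&=\ip{eB^\top}{Af}+\ip{aB^\top}{Ab},\\
\tfrac12(\Var Y_\psi-C)&=\ip{EB^\top}{Sb}+\ip{Ta^\top}{FA^\top}
&&=\ip{eB^\top}{Ab}+\ip{aB^\top}{Af}.
\end{alignat*}
The second equality in each line follows from \eqref{eq:ef} and cyclicity of the trace. Subtracting, we obtain
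\begin{equation}\label{eq:factor}
\Var Y_\phi-\Var Y_\psi=2\ip{(e-a)B^\top}{A(f-b)}=2\ip{e_\tL B^\top}{Af_\tu}.
\end{equation}
Since $A$ and $B$ are upper triangular, $e_\tL B^\top$ is strictly lower triangular and $Af_\tu$ is upper triangular. Their inner product is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The solutions of the two equations are the fixed points of
\[
\Phi(\xi)=\xi+\rho_0(\xi)+\phi'(\xi)
\qquad\text{and}\qquad
\Psi(\xi)=\xi+\rho_0(\xi)+\psi(\xi).
\]
These maps are continuous, and by Lemma \ref{lem:match} they have the same law at each deterministic $\xi$. List the coordinates of $\calB$ in the order \eqref{eq:order}, with any order inside each block. By Lemma \ref{lem:causal}, it remains only to check that $\Phi$ and $\Psi$ are causal.

The term $\xi+\rho_0(\xi)=(\hat X\Omega/m,\ \hat X^\top\Theta)$ is causal by the assumption on the queries. For the other terms, consider \eqref{eq:pairs} as a function of $\xi$. By triangularity, block column $\mu$ of $SA^{-1}$ involves only the first $\mu$ block columns of $S$ and $A$, and similarly for $TB^{-1}$. In block column $l$, the operation $(\cdot)_\tU$ retains the block rows $\mu<l$, and $(\cdot)_\tu$ retains those with $\mu\le l$. Therefore:
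\begin{itemize}
\item Block column $l$ of $P_\phi$ or $P_\psi$ depends on $\xi$ only through the first $l$ block columns of $S,A$ and the first $l-1$ of $T,B$. These are functions of the responses preceding $p(l)$.
\item Block column $l$ of $Q_\phi$ or $Q_\psi$ depends on $\xi$ only through the first $l$ block columns of $S,A,T,B$. These are functions of the responses preceding $q(l)$.
\end{itemize}
Hence both maps are causal, and their fixed points exist, are unique, and have the same law. \qed

\section{Examples: The Hypotheses of Lemma \ref{lem:causal}}\label{sec:examples}
The following examples are not part of the proof. They show that neither causality nor continuity can be omitted from Lemma \ref{lem:causal}. Let $g_1,g_2$ be independent $\mathcal N(0,1)$ variables.

For causality, take $N=1$ and
\[
\Phi(x)=x+g_1+g_2x,\qquad
\Psi(x)=x+\sqrt{\frac{1+x^2}{1+4x^2}}\,(g_1+2g_2x).
\]
Both maps are smooth and have law $\mathcal N(x,1+x^2)$ at $x$. Their almost surely unique fixed points are $-g_1/g_2$ and $-g_1/(2g_2)$, which have different laws. A comparison of general zeros thus needs a further hypothesis, such as the derivative condition in \cite[Theorem 4]{panahi}.

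For continuity, take $N=2$, $\Phi(x)=(g_1,\mathbf 1\{x_1=g_1\})$ and $\Psi(x)=(g_1,0)$. These maps are causal and agree almost surely at each $x$, but their fixed points are $(g_1,1)$ and $(g_1,0)$.

\section{Literature review}
\begin{description}[style=unboxed,leftmargin=0cm]
\item[Gaussian Comparison] Theorem \ref{thm:main}, the two processes, and the formulation of a trajectory as the zero of a random map are due to Panahi \cite{panahi}, whose proof is the only earlier one we know. The content of Lemma \ref{lem:match} is the first of the two moment conditions in \cite[Appendix B.2]{panahi}, where the covariances are listed block by block. Our identity \eqref{eq:factor} is a matrix analogue of the factorization of a covariance difference in Gordon's argument \cite{gordon}. Bosch \cite{bosch} later obtained DMF limits with rates, also through interpolation and Gaussian integration by parts. That work uses a different surrogate, with deterministic kernels, and the comparison is approximate in finite dimensions.

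\item[Gaussian Conditioning] The usual way to handle adaptive queries is to track the conditional law of the matrix given the past responses, following Bolthausen \cite{bolthausen} and Bayati and Montanari \cite{bayati}. This method gives DMF limits for gradient methods \cite{gerbelot}. Related exact constructions in finite dimensions are the simulation scheme of Lu \cite{lu} and the coupling of Reeves \cite{reeves}. Our proof does not compute conditional laws, since it only has to show that two given dynamics agree.

\item[Causal Systems] The principle behind Lemma \ref{lem:causal} is not new. For discrete variables, \eqref{eq:event} is an instance of the consistency property in causal inference; see Richardson and Robins \cite{richardson}. For continuous random functions, Benning \cite[Theorem 3.1.6]{benning} shows that inputs chosen from past observations may be treated as deterministic when computing conditional distributions. In physics, the Martin--Siggia--Rose formalism \cite{msr} likewise allows disorder to be averaged at a fixed trajectory, because a causal discretization has unit Jacobian. What we add is the observation that this principle, in a form provable by rounding, replaces all of the interpolation argument for Theorem \ref{thm:main}.
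\end{description}

\section{Concluding remarks}
The order of the updates explains Theorem \ref{thm:main} twice. It reduces the comparison to one deterministic trajectory at a time, and it places the two factors in \eqref{eq:factor} in complementary triangles. The assumption $\sigma>0$ serves only to make the factors in \eqref{eq:chol} invertible. Gaussianity enters only through Lemma \ref{lem:match}, so Lemma \ref{lem:causal} is available for other random matrix ensembles as well. Our argument does not address the comparison of non-sequential zeros in \cite[Appendix D]{panahi}, or the continuation to $z^2=-1$ proposed in \cite[Claim 1]{panahi}. Neither is part of Theorem \ref{thm:main}.

\end{document}
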